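\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remrk}{Remark}
\newtheorem{definitn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\challenge}[1]{\begin{center}\fbox{\begin{minipage}{0.92\columnwidth}#1\end{minipage}}\end{center}}

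\begin{document}

\title{The Fronthaul Cost of Channel Knowledge in Sparse Cloud-RAN: An Exact High-SNR Tradeoff Between Load and Feedback Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the uplink of a cloud radio access network (C-RAN), distributed compressive sensing brings the fronthaul load per slot close to the number $s$ of active users. This guarantee, due to Rao and Lau, presumes that the baseband pool already holds the channel of every user. We determine what that knowledge costs when it starts at the remote radio heads (RRHs) and must cross the same fronthaul. We consider Rayleigh block fading, independent Gaussian symbols, $N_c$ subcarriers with $K$ users each, and all activity patterns with at most $s$ active users per slot and at most $\ell$ per subcarrier, where $2\le\ell\le K$ and $\ell\le s\le\ell N_c$. Compression may be nonlinear and may use $r$ rounds separated by free feedback. For a fixed network with at least $\min(\ell+1,K)$ single-antenna RRHs and a block length $T$ above an explicit threshold, we prove that recovery to the noise level at SNR $P\to\infty$ takes exactly
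\[
\Big(sT+\frac{\ell(K-1)N_c}{r}+o(1)\Big)\log_2P
\]
bits per block, summed over the links. The converse rests on an information inequality for distributed linear systems: in $r$ rounds, a transcript reveals at most $r/(n-1)$ bits about $n$ unknowns per bit that it reveals about the coefficients, up to a logarithmic term. We also solve the one-round, single-slot case. When $\ell=s\le\min(K,N_c)$, its pre-log is $s+(K-1)\lfloor(s+1)^2/4\rfloor$.
\end{abstract}

\begin{IEEEkeywords}
Cloud radio access network (C-RAN), distributed fronthaul compression, local channel state information, interactive communication, converse bounds.
\end{IEEEkeywords}

\section{Introduction}

A cloud radio access network (C-RAN) moves signal detection from the remote radio heads (RRHs) to a central pool of baseband units (BBU). The price is the traffic on the fronthaul between them. When only a few users transmit at a time, much of this traffic can be avoided. Rao and Lau \cite{RL} consider $M$ RRHs and $N_c$ subcarriers, each shared by $K$ users, with $s$ users active in total. Each RRH multiplies its received vector by a random matrix. Under their conditions on $M$, the path gains and the SNR, $O(s\log^6(KN_c))$ complex numbers in total let the BBU find the active users and recover their symbols to the noise level. Since $s$ numbers are necessary, little seems left to improve.

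This count assumes that the BBU knows all $MKN_c$ channel coefficients, including those of the silent users. That channel state information (CSI) is measured at the RRHs, and it can be far larger than the compressed data. How far the fronthaul load can be reduced therefore depends on how much of the CSI has to be sent.

Several lines of work bear on this question. Schemes that forward pilots or channel estimates are analyzed in \cite{HKD,Kang}, and the CSI overhead of particular dimension reduction schemes is counted in \cite{Wiffen}. Relays that alone know the fading are studied in \cite{XuMIMO,XuDiamond,Song}. The converse bounds of \cite{XuMIMO,XuDiamond} give the channels to the decoder, so they do not charge for CSI. In communication complexity, lower bounds for linear systems are known for smooth real-valued messages \cite{LT} and for exact solutions of integer systems \cite{VWW}. Ghadiri \emph{et al.} \cite{Ghadiri} give high-accuracy protocols that exchange a few digits of each residual, and prove lower bounds for regression through the spherical Radon transform. Data processing arguments give order-wise lower bounds for noisy sparse regression \cite{SD,BGMNW}. To our knowledge, none of these results determines how the cost of the coefficients falls with the number of rounds, or what it is under sparse activity.

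In this paper, we keep the signal model of \cite{RL}, give each RRH only its own channels, and charge for every bit that the RRHs send. Three difficulties stand in the way of a tight lower bound.
\begin{itemize}
\item \textbf{Joint Description of Signal and Channel.} A message need not split into a data part and a CSI part. The bound must cover arbitrary encoders, including discontinuous ones, so counting dimensions does not suffice.
\item \textbf{Interaction Among Many RRHs.} Feedback lets an RRH report a small residual, which can be interpreted with coarse CSI. The same CSI then serves in every round. Once other RRHs have confined the signal to a line, a further RRH can even locate it without describing its own channel. The bound cannot be proved link by link.
\item \textbf{Unknown Activity.} The compression matrices of \cite{RL} pool the load of different subcarriers. We must decide whether CSI can be pooled too, when no RRH can tell which subcarrier is crowded.
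\end{itemize}

We resolve these points for fixed network dimensions as the SNR grows. Suppose that at most $\ell$ users per subcarrier are active, that the channel is constant for $T$ slots, and that $r$ fronthaul rounds are available. Under Assumptions \ref{as:ch} and \ref{as:act} below, and for $T$ at least an explicit $T_0$, the minimum total load is $sT+\ell(K-1)N_c/r$ complex numbers per block (Theorem \ref{th:exact}). Thus the data can be pooled perfectly, whereas the CSI must be paid for at the peak load of every subcarrier. Interaction divides that payment by exactly $r$. For one round and one slot, we show that the load can be quadratic in $s$ (Theorem \ref{th:oneway}).

The achievable scheme combines the compression of \cite{RL} with classical iterative refinement \cite{Moler,Ghadiri}. Our main contribution is the converse, in particular the multi-round inequality in Theorem \ref{th:key}. Its proof uses the product structure of transcripts \cite{BJKS} and the $L^2$ smoothing behind projection theorems \cite{Marstrand}, in the high--low form of \cite{GSW}. The passage to the network follows the proof of Shearer's inequality \cite{CGFS}. The one-round converse adapts Drury's device of sampling several points on one hyperplane \cite{Drury}.

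\emph{Notations}: Logarithms are to base $2$, $[n]=\{1,\dots,n\}$, and $[z]_+=\max(z,0)$. The pseudoinverse is $(\cdot)^\dagger$, and $\Theta_S$ collects the columns of $\Theta$ indexed by $S$. Entropy and mutual information are $\Ent$ and $I$, and $q$ denotes a density. For discrete $\Pi$, the information density is
\[
\imath(V;\Pi\mid U)=\log\frac{\Pr(\Pi\mid U,V)}{\Pr(\Pi\mid U)},
\]
evaluated at the realized values. Its mean is $I(V;\Pi\mid U)$. We write $O_p(\delta)$ for a quantity whose ratio to $\delta$ is bounded in probability. Constants $C$ may change from line to line. They may depend on the network parameters, $T$, $r$ and the path gains, but never on $P$ or on the protocol.

\section{System Model}

\subsection{C-RAN with Local Channel Knowledge}

There are $M$ single-antenna RRHs and $N_c$ subcarriers, with $K$ single-antenna users on each subcarrier. In slot $t\in[T]$, RRH $i$ receives on subcarrier $c$
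\begin{equation}
y_i^{[c]}(t)=\sum_{k=1}^K H_{ik}^{[c]}x_k^{[c]}(t)+P^{-1/2}\eta_i^{[c]}(t),
\end{equation}
where the noise terms $\eta_i^{[c]}(t)$ are i.i.d.\ $\mathcal{CN}(0,1)$. Put $L=\log P$.

\begin{assumption}[Channel Model]\label{as:ch}
The coefficients $H_{ik}^{[c]}\sim\mathcal{CN}(0,(g_{ik}^{[c]})^2)$ are independent and stay constant over the block of $T$ slots. The path gains $g_{ik}^{[c]}>0$ are fixed and known to all nodes. Each RRH knows its own coefficients exactly, and the BBU knows none.
\end{assumption}

\begin{assumption}[Sparse Activity]\label{as:act}
Let $\cT_{ct}\subseteq[K]$ be the set of users active on subcarrier $c$ in slot $t$, and let $n_{ct}=|\cT_{ct}|$. The pattern $\cT=(\cT_{ct})$ is unknown. It is \emph{admissible} if $n_{ct}\le\ell$ for all $c,t$ and $\sum_cn_{ct}\le s$ for all $t$. Active symbols are i.i.d.\ $\mathcal{CN}(0,1)$, independent of channels and noise, and the other symbols are zero. The parameters satisfy
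\[
2\le\ell\le K,\qquad \ell\le s\le\ell N_c,\qquad M\ge\min(\ell+1,K).
\]
\end{assumption}

The choice $\ell=\min(s,K)$ admits every $s$-sparse support, as in \cite{RL}. We write $\bH$ for all channels, $\bX$ for all active symbols, $\bx_{ct}\in\CC^{n_{ct}}$ for the symbols of $\cT_{ct}$, and $\bX^{-ct}$ for the remaining active symbols.

\subsection{Interactive Fronthaul Compression}

\begin{definitn}[$r$-Round Protocol]
In round $j\in[r]$, the RRHs simultaneously send binary strings $W_{1j},\dots,W_{Mj}$ of bounded length. Let $\Pi_j$ collect the messages of rounds $1,\dots,j$, and let $\Pi=\Pi_r$. The message $W_{ij}$ is any measurable function of $\Pi_{j-1}$ and of the channels, received block and private randomness of RRH $i$. The BBU computes estimates of the pattern and the symbols from $\Pi$.
\end{definitn}

Every RRH sees $\Pi_{j-1}$, so feedback is free and unlimited. The case $r=1$ is the usual one-way fronthaul.

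\begin{definitn}[Fronthaul Load]\label{def:load}
A load $F$ is \emph{achievable} if there are $r$-round protocols indexed by $P$, with messages of $O(L)$ bits, and numbers $\epsilon_P\to0$ with the following property. For every admissible pattern, with probability tending to one as $P\to\infty$,
\begin{enumerate}
\item the messages have total length at most $(F+\epsilon_P)L$;
\item the pattern is detected correctly and $\|\hat\bX-\bX\|^2\le P^{-1+\epsilon_P}$.
\end{enumerate}
The infimum of the achievable loads is $F_r^*$.
\end{definitn}

\begin{remrk}[Scope of the Model]
One unit of load is one complex number at the precision of the noise, which corresponds to one fronthaul dimension in \cite{RL}. The recovery requirement is the high-SNR form of \cite[Theorem 1]{RL}. We count the total over all links and impose no per-link limit. As in \cite{RL}, the symbols are independent Gaussians. Embedded pilots and the use of codebook structure are outside the model.
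\end{remrk}

The lengths of the messages can be described with $O(\log L)$ bits. Protocols that achieve $F$ therefore satisfy
\begin{equation}\label{eq:entropy}
\Ent(\Pi)\le\sum_{i,j}\Ent(W_{ij})\le FL+o(L).
\end{equation}

\section{Signal Recovery from Coarse Channel Knowledge}

We first give a scheme in which the precision of the CSI is inversely proportional to $r$. We then state the inequality that limits every other scheme.

\subsection{Compression and Recovery Algorithm}

Only RRHs $1,\dots,\ell$ carry a load of order $L$. For $i\in[\ell]$, let $R_i$ be the number of $m\in[s]$ with $m\equiv i\pmod\ell$. Then $\sum_iR_i=s$ and $R_i\le N_c$. Draw $\bA_i\in\CC^{R_i\times N_c}$ offline with i.i.d.\ entries uniform on the unit circle. RRH $i$ divides its samples and channels on subcarrier $c$ by $H_{i1}^{[c]}$. Denote the resulting received vector by $\tilde{\mathbf y}_i(t)\in\CC^{N_c}$ and the resulting block diagonal channel matrix by $\tilde\bH_i\in\CC^{N_c\times KN_c}$. The matrix $\tilde\bH_i$ has $(K-1)N_c$ random entries. Let $\Theta\in\CC^{s\times KN_c}$ be the stack of the matrices $\bA_i\tilde\bH_i$.

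To quantize with step $\delta$ and range $\rho$, clip the real and imaginary parts to $[-\rho,\rho]$ and round them to multiples of $\delta$. This takes $2\log(\rho/\delta)+O(1)$ bits. Put $\epsilon=P^{-1/(2r)}$.

\smallskip
\emph{Algorithm 1 (Pooled Compression with Iterative Refinement)}
\begin{itemize}
\item \textbf{Step 1} \emph{(Active User Detection, Round 1)}: Every RRH sends all its channels and samples with step $2^{-2\sqrt L}$ and range $L$. For each $(c,t)$, the BBU selects a smallest set of at most $\ell$ users whose quantized channel vectors in $\CC^M$ span a space within distance $2^{-\sqrt L}$ of the quantized received vector. If there is none, it declares failure.
\item \textbf{Step 2} \emph{(Coarse CSI, Round 1)}: Each RRH $i\le\ell$ sends the random entries of $\tilde\bH_i$ with step $\epsilon$ and range $L$. The BBU forms the corresponding estimate $\hat\Theta$ of $\Theta$.
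\item \textbf{Step 3} \emph{(Refinement, Rounds $j=1,\dots,r$)}: Start from $\hat\bx_0(t)=\mathbf 0$. For each $t$, RRH $i\le\ell$ sends $\bA_i(\tilde{\mathbf y}_i(t)-\tilde\bH_i\hat\bx_{j-1}(t))$ with step $\epsilon^j$ and range $L\epsilon^{j-1}$. The BBU stacks these vectors into $\mathbf z_j(t)$. It obtains $\hat\bx_j(t)$ by adding $\hat\Theta_S^\dagger\mathbf z_j(t)$ to the entries of $\hat\bx_{j-1}(t)$ in the detected support $S$ of slot $t$.
\end{itemize}

\begin{thm}[Achievable Load]\label{th:ach}
Under Assumptions \ref{as:ch} and \ref{as:act}, for all $T,r\ge1$,
\[
F_r^*\le sT+\frac{\ell(K-1)N_c}{r}.
\]
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:ach}.
\end{IEEEproof}

Algorithm 1 is designed for the high-SNR limit. Unlike the decoder of \cite{RL}, it searches over supports, and we claim no bound on its noise amplification that is uniform in the network size.

\subsection{An Information Inequality for Interactive Protocols}

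Algorithm 1 gains the same number of digits in every round. One might hope to do better by elimination, by a method of higher order, or by calling on fresh RRHs in later rounds.

\challenge{Challenge 1: Bound the information about the symbols that any $r$-round protocol can deliver with a given amount of information about the channels.}

We isolate one subcarrier and one slot.

\begin{definitn}[Distributed Linear System]\label{def:sys}
Let $M\ge n\ge2$ and $\bx=(\bx',x_n)\sim\mathcal{CN}(\mathbf 0,\mathbf I_n)$, where $\bx'\in\CC^{n-1}$. Let $H_{ik}$, $i\in[M]$, $k\in[n]$, be independent circular Gaussians with positive variances, independent of $\bx$. Node $i$ observes $\bp_i=(\ba_i,b_i)$, where
\[
\ba_i=(H_{i1},\dots,H_{i,n-1})^T/H_{in},\qquad b_i=\ba_i^T\bx'+x_n .
\]
Write $\ba=(\ba_1,\dots,\ba_M)$ and $\bp_\cJ=(\bp_i)_{i\in\cJ}$.
\end{definitn}

\begin{thm}[Signal Information versus Channel Information]\label{th:key}
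In the setting of Definition \ref{def:sys}, every $r$-round protocol satisfies
\begin{equation}\label{eq:key}
(n-1)\,I(\bx;\Pi)\le r\,I(\ba;\Pi\mid\bx)+C\log\big(2+I(\bx,\ba;\Pi)\big),
\end{equation}
where $C$ depends only on $n$, $M$, $r$ and the variances.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:key}.
\end{IEEEproof}

The proof tracks the finest scale at which each node can say anything about $\bx$. Put $I_0=I(\bx,\ba;\Pi)$ and $\Lambda=\log(2+I_0)$. For random variables, write $U\lesssim V$ if $\E[U-V]_+\le C\Lambda$. This relation is transitive and is preserved by sums and maxima of boundedly many terms. Define
\[
\kappa_l=\imath(\ba_l;\Pi\mid\bx),\qquad D_j(\cJ)=\imath(\bx;\Pi_j\mid\bp_\cJ),\qquad D_0(\cJ)=0 .
\]

\begin{lemma}[Resolution of a Node]\label{le:res}
There are nonnegative integer random variables $v_{lj}$, $l\in[M]$, $j\in[r]$, such that
\begin{enumerate}
\item[(i)] $(n-1)v_{lj}\lesssim\kappa_l+D_{j-1}(\{l\})$;
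\item[(ii)] $D_j(\cJ)\lesssim\max_{l\notin\cJ}v_{lj}$ whenever $|\cJ|=n-1$;
\item[(iii)] $D_j(\cJ)\lesssim\sum_{k\in\cB\setminus\cJ}D_j(\cB\setminus\{k\})$ whenever $\cJ\subseteq\cB$ and $|\cB|=n$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{ap:res}.
\end{IEEEproof}

\begin{remrk}[Interpretation of Lemma \ref{le:res}]
Informally, the first $j$ messages of node $l$ would have been about as likely if $b_l$ had been corrupted by noise of power $2^{-v_{lj}}$. By (i), a node acquires resolution in only two ways: by disclosing its channel, or by learning where $\bx$ lies on its own hyperplane. By (ii), resolutions along a line combine by a maximum and do not add. This is why extra RRHs bring no gain.
\end{remrk}

\section{Tradeoff Between Fronthaul Load and Feedback Rounds}

\subsection{Exact Load for Any Number of Rounds}

Different slots share the same channels, so their CSI costs cannot simply be added. Let $\cT_{ct}^\circ$ be $\cT_{ct}$ with its smallest element removed. Call weights $\lambda_{ct}\ge0$ a \emph{packing} if $\lambda_{ct}=0$ whenever $n_{ct}\le1$, and
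\[
\sum_{t:\,k\in\cT_{ct}^\circ}\lambda_{ct}\le1\quad\text{for every user }(c,k).
\]

\begin{thm}[Converse for a Known Pattern]\label{th:net}
Under Assumptions \ref{as:ch} and \ref{as:act}, fix an admissible pattern, which may be known to all nodes, and a packing. At every SNR, every $r$-round protocol satisfies
\[
\frac1r\sum_{c,t}\lambda_{ct}(n_{ct}-1)\,I(\bx_{ct};\Pi\mid\bX^{-ct})\le I(\bH;\Pi\mid\bX)+C\log\big(2+I(\bX,\bH;\Pi)\big).
\]
Consequently, meeting Definition \ref{def:load} for this pattern alone requires
\begin{equation}\label{eq:pattern}
F\ge\sum_{c,t}n_{ct}+\frac1r\sum_{c,t}\lambda_{ct}\,n_{ct}(n_{ct}-1).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:net}.
\end{IEEEproof}

A suitable pattern makes \eqref{eq:pattern} meet Theorem \ref{th:ach}. Define
\[
T_0=\frac{K-1}{\gcd(K-1,\ell-1)}\left\lceil\frac{N_c}{\lfloor s/\ell\rfloor}\right\rceil .
\]

\begin{thm}[Exact Load--Rounds Tradeoff]\label{th:exact}
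Under Assumptions \ref{as:ch} and \ref{as:act}, for every $r\ge1$ and $T\ge T_0$,
\[
F_r^*=sT+\frac{\ell(K-1)N_c}{r}.
\]
The value is unchanged if the pattern is revealed to all nodes.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:exact}.
\end{IEEEproof}

For $N_c=T=1$ and $s=\ell=K=n$, the theorem gives the cost of solving a noisy Gaussian linear system whose equations are held by different parties: $r$ rounds take $(n+n(n-1)/r+o(1))L$ bits, for any fixed number $M\ge n$ of parties. The converse also covers partial recovery and joint compression of many fading blocks.

\begin{cor}[Information Rate versus Fronthaul Bits]\label{co:rate}
In addition to Assumptions \ref{as:ch} and \ref{as:act}, suppose that $\ell$ divides $s$, that $s/\ell$ divides $N_c$, and that $T_0$ divides $T$. There is an admissible pattern with $s$ active users per slot that has the following property. Let an $r$-round protocol act jointly on $G$ independent blocks with this pattern, and let $\Ent(\Pi)\le GB$. Then, for every $G$ and every SNR,
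\[
\frac1G I(\bX;\Pi)\le\frac{sT}{F_r^*}\,B+C\log(2+B),
\]
where $\bX$ collects all blocks and $C$ does not depend on $G$. For each fixed $F\in(0,F_r^*]$, the bound is attained within $o(L)$ by single-block protocols with $B=(F+o(1))L$.
\end{cor}
\begin{IEEEproof}
See Appendix \ref{ap:exact}.
\end{IEEEproof}

\begin{remrk}[Random Activity]
A large overhead is not confined to designed patterns. Let $\ell=\min(s,K)$, and choose $s$ active users uniformly and independently in each slot. Suppose that $sT\ge6KN_c\ln(KN_c)$. By the Chernoff and union bounds, with probability at least $1-1/(KN_c)$ no user is active in more than $2sT/(KN_c)$ slots. The weights $KN_c/(2sT)$ on the pairs with $n_{ct}\ge2$ then form a packing. Since $\sum_cn_{ct}(n_{ct}-1)\ge s(s-N_c)/N_c$, inequality \eqref{eq:pattern} gives $F\ge sT+K(s-N_c)/(2r)$ for the realized pattern.
\end{remrk}

\subsection{One-Way Fronthaul with Short Blocks}

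The scheme of \cite{RL} uses one round and one slot. In a short block, most users never transmit, and Theorem \ref{th:net} does not charge for their channels. However, an RRH does not know who these users are.

\challenge{Challenge 2: Determine whether a one-way fronthaul must also pay for the channels of silent users.}

Define
\begin{equation}\label{eq:nu}
\nu=\max_{1\le N\le\min(s,N_c)}N\min(\ell,\,s-N+1).
\end{equation}

\begin{thm}[One-Way Load]\label{th:oneway}
Under Assumptions \ref{as:ch} and \ref{as:act}, for every $T\ge1$,
\[
F_1^*\ge sT+(K-1)\nu .
\]
Equality holds if $T=1$. It holds for every $T$ if $s\ge N_c+\ell-1$, in which case $\nu=\ell N_c$.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{ap:oneway}.
\end{IEEEproof}

\begin{remrk}[Interpretation of Theorem \ref{th:oneway}]
An RRH that sees $N$ occupied subcarriers must allow for $\min(\ell,s-N+1)$ users on any one of them. The theorem says that the network has to supply CSI for this load on all $N$ subcarriers at once. For $T=1$ and $\ell=s\le\min(K,N_c)$, it gives
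\[
F_1^*=s+(K-1)\lfloor(s+1)^2/4\rfloor .
\]
If the activity were known, a load of $\sum_cn_{c1}^2\le s^2$ would suffice for every $K$: on subcarrier $c$, let $n_{c1}$ RRHs send their normalized equations in the active symbols.
\end{remrk}

\section{Numerical Results}

We evaluate the formulas for the network simulated in \cite{RL}, where $M=40$, $K=20$, $N_c=32$ and $s=64$. All supports are allowed, so $\ell=20$, $T_0=11$ and $\ell(K-1)N_c=12160$. The operating point of $60$ bits per link in \cite{RL} corresponds to $240$ complex numbers per slot. Table \ref{tab} lists high-SNR loads computed from Theorem \ref{th:exact}. They are not simulation results.

\begin{table}[h]
\centering
\caption{Total load per slot, in complex numbers}\label{tab}
\begin{tabular}{c|cccc|c}
\hline
$T$ & $r=1$ & $r=2$ & $r=4$ & $r=8$ & $240$ plus all CSI\\
\hline
16 & 824 & 444 & 254 & 159 & 1840\\
64 & 254 & 159 & 111.5 & 87.8 & 640\\
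256 & 111.5 & 87.8 & 75.9 & 69.9 & 340\\
\hline
\end{tabular}
\end{table}

Here $s\ge N_c+\ell-1$, so the one-way formula holds for every $T$. Once CSI is counted, no one-way scheme meets Definition \ref{def:load} with $240$ numbers per slot unless the channel stays constant for at least $70$ slots. For $T=16$, the smallest number of rounds that meets this budget is five.

\section{Conclusion}

We have determined the high-SNR fronthaul load of sparse uplink C-RAN with local CSI, for any number of rounds and blocks of at least $T_0$ slots. The data load reduces to $s$ per slot. The channel knowledge presumed in \cite{RL} costs a further $\ell(K-1)N_c/r$ per block, and neither nonlinear compression nor additional RRHs can lower this cost. We have also solved the one-round, single-slot case. The exact load for the remaining short blocks is left open, as is the growth of the constant in \eqref{eq:key} with the network size.

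\appendices

\section{Proof of Theorem \ref{th:ach}}\label{ap:ach}

The argument also works for $\ell=1$, which we use in Appendix \ref{ap:oneway}.

\emph{Detection.} Any $\ell\le M$ channel vectors of a subcarrier are almost surely independent. The distances tested in Step 1 are therefore locally Lipschitz in the data. For the true set, the distance is $O_p(2^{-2\sqrt L})$. A tested set that omits an active user has at most $\min(\ell,K-1)<M$ elements. The channel of the omitted user has a density and is independent of everything else, so the distance tends to an almost surely positive limit. Hence Step 1 finds the pattern with probability tending to one.

\emph{Rank.} Let $S$ be an admissible support for one slot. List its users subcarrier by subcarrier, and assign the $m$-th user to the RRH $i\in[\ell]$ with $i\equiv m\pmod\ell$. RRH $i$ receives at most $R_i$ users, all on different subcarriers. Set $H_{ik}^{[c]}=1$ for assigned pairs and $0$ otherwise, and take each $\bA_i$ to be Vandermonde with distinct nodes. The unnormalized version of $\Theta_S$ is then block diagonal after a column permutation, and has full column rank.

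This remains true after a small perturbation that makes all channel coefficients nonzero. Moving the factors $H_{i1}^{[c]}$ into the columns of $\bA_i$ shows that some maximal minor of $\Theta_S$ is a nonzero polynomial in the entries of the $\bA_i$ and the random entries of the $\tilde\bH_i$. The former are independent and atomless, and the latter have a joint density. Thus, for almost every offline draw, all admissible $\Theta_S$ have full column rank almost surely. Fix such a draw.

\emph{Refinement.} Fix a slot, and let $\mathbf d_j$ be the error on $S$ after round $j$. We have $\hat\Theta-\Theta=O_p(\epsilon)$ and $\hat\Theta_S^\dagger=O_p(1)$. Suppose that $\mathbf d_{j-1}=O_p(\epsilon^{j-1})$, as holds for $j=1$. The noise is $O_p(\epsilon^r)$, so with probability tending to one nothing is clipped, and $\mathbf z_j=\Theta_S\mathbf d_{j-1}+O_p(\epsilon^j)$. Hence
\[
\mathbf d_j=\hat\Theta_S^\dagger(\hat\Theta_S-\Theta_S)\mathbf d_{j-1}+O_p(\epsilon^j)=O_p(\epsilon^j).
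\]
It follows that $\|\mathbf d_r\|^2=O_p(1/P)$.

\emph{Load.} Step 1 uses $O(\sqrt L)$ bits. Steps 2 and 3 send $\ell(K-1)N_c+rsT$ numbers, with $L/r+O(\log L)$ bits each. \hfill\IEEEQED

\section{Proof of Lemma \ref{le:res}}\label{ap:res}

\subsection{Two Tools}

\begin{lemma}[Information Densities]\label{le:id}
Let $\Pi$ be discrete.
\begin{enumerate}
\item[(a)] Suppose that $V$ has conditional density $q(\cdot\mid U)$ with respect to counting or Lebesgue measure, and that $\tilde q(\cdot\mid U)\ge0$ has mass at most one. Then $\E[\log(\tilde q(V\mid U)/q(V\mid U))]_+\le1$.
\item[(b)] If $\Pi'$ is a function of $\Pi$, then $\E[\imath(V;\Pi'\mid U)-\imath(V;\Pi\mid U)]_+\le1$. In particular, $\E[-\imath(V;\Pi\mid U)]_+\le1$.
\item[(c)] If $U$ is a function of $U'$ and $V$ has a Lebesgue density given $U'$, then
\[
\E\Big[\imath(V;\Pi\mid U)-\imath(V;\Pi\mid U')-\log\frac{q(V\mid U')}{q(V\mid U)}\Big]_+\le1 .
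\]
\item[(d)] Suppose that $V\in\CC^d$ has a Lebesgue density given $U$, and that the law of $(U,V)$ does not depend on $P$. If a function $\hat V$ of $(U,\Pi)$ satisfies $\|\hat V-V\|^2\le P^{-1+o(1)}$ with probability tending to one, then $I(V;\Pi\mid U)\ge dL-o(L)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In (a), the ratio $Z=\tilde q/q$ has mean at most one, so $\E\log(1+Z)\le1$. For (b), apply (a) to the ratio $\Pr(\Pi\mid\Pi',U)/\Pr(\Pi\mid\Pi',U,V)$. By Bayes' rule, the bracket in (c) equals $\log(q(V\mid U,\Pi)/q(V\mid U',\Pi))$, so (a) applies again.

For (d), apply (a) with $\tilde q$ uniform on the ball of squared radius $P^{-1+o(1)}$ around $\hat V$. By Markov's inequality, $\log q(V\mid U,\Pi)\ge dL-o(L)$ with probability tending to one. The same then holds for $\imath(V;\Pi\mid U)$, whose negative part has mean at most one.
\end{IEEEproof}

For a function $u$ on $\CC^{n-1}\times\CC$, define the Radon transform
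\[
\cR u(\bx)=\int u(\ba,\ba^T\bx'+x_n)\,d\ba .
\]
In this appendix, $\ba$ as an argument or integration variable ranges over $\CC^{n-1}$. Let $\mathcal A_mf(\bx)$ be the average of $f(\bx',x_n+z)$ over the disc $|z|\le2^{-m/2}$.

\begin{lemma}[Spikes of a Radon Transform]\label{le:radon}
There are constants $C_0,C$, depending only on $n$, with the following property. Let $u$ be integrable, with $0\le u(\ba,b)\le\mu(\ba)$ for a bounded probability density $\mu$. Then the set $\cZ_m(u)=\{\cR u>C_0\mathcal A_m\cR u\}$ satisfies
\[
\int_{\cZ_m(u)}(\cR u)^2\,d\bx\le C\,2^{-(n-1)m}\|u\|_2^2\qquad(m\ge0).
\]
\end{lemma}
\begin{IEEEproof}
Choose a bounded real function $\phi$ supported on the unit disc of $\CC$, with integral one and vanishing real moments of orders $1,\dots,n-2$. Use the Fourier kernel $\exp(-2\pi\mathrm i\,\mathrm{Re}(\zeta z))$. Taylor's formula gives $|1-\hat\phi(\zeta)|\le C|\zeta|^{n-1}$. Put $\delta=2^{-m/2}$, $\phi_\delta(z)=\delta^{-2}\phi(z/\delta)$ and $f=\cR u$. With convolution in $x_n$, we have $|\phi_\delta*f|\le\pi\|\phi\|_\infty\mathcal A_mf$. Take $C_0=2\pi\|\phi\|_\infty$. Then $f\le2|f-\phi_\delta*f|$ on $\cZ_m(u)$.

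For each $\bx'$, the function $f(\bx',\cdot)$ is bounded and integrable. Transforming $f$ in $x_n$ and $u$ in $b$ gives
\[
\hat f(\bx',\zeta)=\int\hat u(\ba,\zeta)\exp\big(2\pi\mathrm i\,\mathrm{Re}(\zeta\ba^T\bx')\big)\,d\ba .
\]
Plancherel's theorem in $\ba$ and the substitution $\bx'\mapsto\zeta\bx'$ yield, for almost every $\zeta$,
\[
\int|\hat f(\bx',\zeta)|^2d\bx'=|\zeta|^{-2(n-1)}\int|\hat u(\ba,\zeta)|^2d\ba .
\]
Multiply by $|1-\hat\phi(\delta\zeta)|^2$ and integrate over $\zeta$. This gives $\|f-\phi_\delta*f\|_2^2\le C\delta^{2(n-1)}\|u\|_2^2$, and the claim follows.
\end{IEEEproof}

\subsection{Product Structure and Proof of (iii)}

Let $\gamma$ be the density of $\bx$ and $\mu_i$ that of $\ba_i$. The density $\mu_i$ is proportional to $(1+\sum_kc_{ik}|a_k|^2)^{-n}$ with constants $c_{ik}>0$, so it is bounded. The variables
\begin{equation}\label{eq:integrable}
\log(2+\|\ba_i\|),\quad\log\mu_i(\ba_i),\quad\log\gamma(\bx),\quad\log q(\bp_\cJ)\ \ (|\cJ|\le n)
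\end{equation}
are integrable. For the last one, note that $(b_i)_{i\in\cJ}$ is Gaussian given $(\ba_i)_{i\in\cJ}$. The determinant of its covariance is a ratio of nonzero polynomials in Gaussian variables, and the logarithm of the modulus of such a polynomial is integrable.

Extend the encoders arbitrarily to all inputs and histories. For a transcript $\omega$ of the first $j$ rounds, let $e_i^\omega(\bp)\in[0,1]$ be the probability that node $i$ sends its messages in $\omega$ when it has input $\bp$ and is fed the earlier rounds of $\omega$. For arbitrary inputs, consistent with a common $\bx$ or not, $\prod_ie_i^\omega(\bp_i)$ is a probability distribution in $\omega$. Put $f_i^\omega=\cR(\mu_ie_i^\omega)$. The inputs are independent given $\bx$, so
\begin{equation}\label{eq:product}
\Pr(\Pi_j=\omega\mid\bx,\bp_\cJ)=\prod_{k\in\cJ}e_k^\omega(\bp_k)\prod_{l\notin\cJ}f_l^\omega(\bx).
\end{equation}
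In particular,
\begin{equation}\label{eq:kappa}
\imath(\ba_l;\Pi_j\mid\bx)=\log\frac{e_l^{\Pi_j}(\bp_l)}{f_l^{\Pi_j}(\bx)},\qquad\sum_l\kappa_l=\imath(\ba_1,\dots,\ba_M;\Pi\mid\bx).
\end{equation}

Let $\cJ\subseteq\cB$, $|\cB|=n$ and $k\in\cB\setminus\cJ$. By \eqref{eq:product},
\[
D_j(\cJ)-D_j(\cJ\cup\{k\})=\imath(\bp_k;\Pi_j\mid\bp_\cJ)-\imath(\ba_k;\Pi_j\mid\bx).
\]
Lemma \ref{le:id}(c) and \eqref{eq:integrable} allow us to enlarge $\cJ$ to $\cB\setminus\{k\}$ on the right. Thus
\[
D_j(\cJ)-D_j(\cJ\cup\{k\})\lesssim D_j(\cB\setminus\{k\})-D_j(\cB).
\]
Now $D_j(\cB)=0$, because $\bp_\cB$ determines $\bx$. Adding the elements of $\cB\setminus\cJ$ one at a time proves (iii).

\subsection{Construction of $v_{lj}$ and Proof of (i)}

Fix $l$ and $j$. Put $\sigma=(\Pi_{j-1},W_{lj})$ and $\mu=\mu_l$. The functions $e_l^{\Pi_j}$ and $f_l^{\Pi_j}$ depend on the transcript only through $\sigma$, and we denote them by $e^\sigma$ and $f^\sigma$. Define
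\[
\psi^\sigma(\bx)=\gamma(\bx)\prod_{k\ne l}f_k^{\Pi_{j-1}}(\bx),\qquad
w^\sigma(\ba,b)=\int\psi^\sigma(\bx',b-\ba^T\bx')\,d\bx' .
\]
The triple $(\sigma,\ba_l,\bx)$ has density $\mu(\ba)e^\sigma(\ba,\ba^T\bx'+x_n)\psi^\sigma(\bx)$. Hence $(\sigma,\bp_l)$ has density $\mu e^\sigma w^\sigma$. The density of $\bx'$ given $(\bp_l,\Pi_{j-1})$ is $\psi^\sigma(\bx)/w^\sigma(\bp_l)$. Since $q(\bx'\mid\bp_l)=\gamma(\bx)\mu(\ba_l)/q(\bp_l)$ has an integrable logarithm,
\begin{equation}\label{eq:post}
\log\frac{\psi^\sigma(\bx)}{w^\sigma(\bp_l)}\lesssim D_{j-1}(\{l\}).
\end{equation}

\emph{A label of small entropy.} Let $\tau=\lfloor\log(w^\sigma(\bp_l)/e^\sigma(\bp_l))\rfloor$, which is finite almost surely. We claim that
\begin{equation}\label{eq:label}
\Ent(\tau\mid\sigma)\le C\Lambda .
\end{equation}
Let $q(\bp)$ be the density of $\bp_l$. Put $\bar e^\sigma=\int q(\bp)e^\sigma(\bp)d\bp$ and $Y=\log(e^\sigma(\bp_l)/\bar e^\sigma)$. We use Lemma \ref{le:id}(a) twice.

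First, compare the density $qe^\sigma/\bar e^\sigma$ with the posterior of $\bp_l$ given $\sigma$. This gives $\E[Y-\imath(\bp_l;\sigma)]_+\le1$. Second, $\bar e^\sigma\prod_{k\ne l}f_k^{\Pi_{j-1}}(\bx)$ is the law of $\sigma$ given $\bx$ when the input of node $l$ is replaced by an independent copy. Comparing it with $\Pr(\sigma\mid\bx,\bp_l)$ gives $\E[-Y]_+\le1$. Since $\E|\imath(\bp_l;\sigma)|\le I_0+2$, we obtain $\E|Y|\le I_0+4$.

The identity $\mu e^\sigma w^\sigma=\Pr(\sigma)\,q(\bp_l)\,2^{\imath(\bp_l;\sigma)}$ gives
\[
\log\frac{w^\sigma(\bp_l)}{e^\sigma(\bp_l)}=\imath(\bp_l;\sigma)-2Y+\log\frac{q(\bp_l)}{\mu(\ba_l)}+\log\frac{\Pr(\sigma)}{(\bar e^\sigma)^2}.
\]
Thus $\E|\tau-\tau_0(\sigma)|\le C(1+I_0)$ for an integer-valued function $\tau_0$. Bounding the entropy by the cross-entropy against weights proportional to $(1+|\tau-\tau_0|)^{-2}$, and applying Jensen's inequality, proves \eqref{eq:label}.

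\emph{Restriction to the label.} Define
\[
u^{\sigma\tau}(\ba,b)=\frac{\mu(\ba)e^\sigma(\ba,b)}{(2+\|\ba\|)^2}\,
\mathbf 1\big\{2^\tau e^\sigma(\ba,b)\le w^\sigma(\ba,b)<2^{\tau+1}e^\sigma(\ba,b)\big\}.
\]
This function is at most $\mu$. It is integrable, because $2^\tau u^{\sigma\tau}\le\mu w^\sigma$ and $\int\mu w^\sigma\le1$. On its support, $2^\tau(u^{\sigma\tau})^2\le\|\mu\|_\infty\,\mu e^\sigma w^\sigma$. The supports for different $\tau$ are disjoint, so
\begin{equation}\label{eq:l2}
\sum_{\sigma,\tau}2^\tau\|u^{\sigma\tau}\|_2^2\le\|\mu\|_\infty .
\end{equation}
Let $\rho_{lj}=\cR u^{\sigma\tau}(\bx)$, evaluated at the realized $\sigma$, $\tau$ and $\bx$. Then
\[
\frac{\rho_{lj}}{f^\sigma(\bx)}=\Pr(\tau\mid\sigma,\bx)\,\E\big[(2+\|\ba_l\|)^{-2}\,\big|\,\sigma,\tau,\bx\big].
\]
By Jensen's inequality, \eqref{eq:label} and \eqref{eq:integrable},
\begin{equation}\label{eq:rho}
0\le\log\big(f^\sigma(\bx)/\rho_{lj}\big)\lesssim0 .
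\end{equation}

\emph{The last spike.} Put
\[
\Gamma=\log\frac{(2+\|\ba_l\|)^2\,\psi^\sigma(\bx)}{2^\tau\rho_{lj}} .
\]
Since $2^{-\tau}\le2e^\sigma(\bp_l)/w^\sigma(\bp_l)$,
\[
\Gamma\le1+2\log(2+\|\ba_l\|)+\log\frac{\psi^\sigma(\bx)}{w^\sigma(\bp_l)}+\log\frac{e^\sigma(\bp_l)}{f^\sigma(\bx)}+\log\frac{f^\sigma(\bx)}{\rho_{lj}} .
\]
Lemma \ref{le:id}(b) gives $0\lesssim\imath(\ba_l;\Pi_j\mid\bx)\lesssim\kappa_l$ and $0\lesssim D_{j-1}(\{l\})$. Together with \eqref{eq:kappa}, \eqref{eq:post} and \eqref{eq:rho}, this yields
\begin{equation}\label{eq:gamma}
[\Gamma]_+\lesssim\kappa_l+D_{j-1}(\{l\}).
\end{equation}
Both terms on the right have mean at most $I_0$, so $\E[\Gamma]_+\le C(1+I_0)$.

Integrate out $\ba_l$ in the joint density, and then use Lemma \ref{le:radon} and \eqref{eq:l2}. For every $m\ge0$,
\[
\E\big[2^{-\Gamma}\mathbf 1\{\bx\in\cZ_m(u^{\sigma\tau})\}\big]
\le\sum_{\sigma,\tau}2^\tau\int_{\cZ_m(u^{\sigma\tau})}(\cR u^{\sigma\tau})^2\,d\bx\le C\,2^{-(n-1)m}.
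\]
Therefore
\[
\Sigma=\sum_{m\ge0}(1+m)^{-2}\,2^{(n-1)m-\Gamma}\,\mathbf 1\{\bx\in\cZ_m(u^{\sigma\tau})\}
\]
has mean at most $C$. In particular, almost surely $\bx\in\cZ_m(u^{\sigma\tau})$ for only finitely many integers $m\ge0$. Let $v_{lj}$ be one more than the largest such $m$, and let $v_{lj}=0$ if there is none. Keeping only the term $m=v_{lj}-1$ of $\Sigma$ when $v_{lj}\ge1$, we obtain in all cases
\[
(n-1)v_{lj}\le[\Gamma]_++2\log(1+v_{lj})+\log(1+\Sigma)+n-1 .
\]
As $2\log(1+v)\le v/2+C$, this first gives $\E v_{lj}\le C(1+I_0)$. Jensen's inequality then gives
\begin{equation}\label{eq:logv}
\log(1+v_{lj})\lesssim0 .
\end{equation}
Hence $(n-1)v_{lj}\lesssim[\Gamma]_+$, and (i) follows from \eqref{eq:gamma}.

\subsection{Proof of (ii)}

We compare the protocol with a run on noisy inputs. Let $Z$ be uniform on the unit disc. For a fixed transcript $\omega$, a point $\bxi\in\CC^n$ and an integer $m\ge0$, put
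\[
\tilde f_{lm}^\omega(\bxi)=\int\mu_l(\ba)\,\E_Z\,e_l^\omega\big(\ba,\ \ba^T\bxi'+\xi_n+(2+\|\ba\|)2^{-m/2}Z\big)\,d\ba .
\]
Suppose that $\|\bxi-\bx\|\le2^{-m/2}$. The disc averaged over in this formula then contains the disc of radius $2^{-m/2}$ around $\ba^T\bx'+x_n$, and the ratio of their areas is $(2+\|\ba\|)^2$. If also $m\ge v_{lj}$, then $\bx\notin\cZ_m(u^{\sigma\tau})$, and so
\begin{equation}\label{eq:noisy}
\tilde f_{lm}^{\Pi_j}(\bxi)\ge\mathcal A_m\cR u^{\sigma\tau}(\bx)\ge\rho_{lj}/C_0 .
\end{equation}

Let $|\cJ|=n-1$. The equations $\bp_\cJ$ almost surely define a complex line $\mathcal L$ through $\bx$. With area measure on $\mathcal L$, set
\[
\tilde q(\omega\mid\bp_\cJ)=\frac16\sum_{m\ge0}\frac1{(1+m)^2}\int_{\mathcal L}\frac{\prod_{k\in\cJ}e_k^\omega(\bp_k)\prod_{l\notin\cJ}\tilde f_{lm}^\omega(\bxi)}{(1+\|\bxi\|)^3}\,d\bxi .
\]
For fixed $m$ and $\bxi$, the numerator is the law of $\Pi_j$ when the nodes outside $\cJ$ receive independent noisy inputs. It therefore sums to one over $\omega$, and $\tilde q$ has mass at most $\pi^3/36<1$.

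Keep only the term $m^*=\max_{l\notin\cJ}v_{lj}$ and the points $\bxi$ within distance $2^{-m^*/2}$ of $\bx$. By \eqref{eq:noisy} and \eqref{eq:product},
\[
\tilde q(\Pi_j\mid\bp_\cJ)\ge\frac{\pi\,2^{-m^*}\Pr(\Pi_j\mid\bx,\bp_\cJ)}{6(1+m^*)^2(2+\|\bx\|)^3}\prod_{l\notin\cJ}\frac{\rho_{lj}}{C_0f_l^{\Pi_j}(\bx)} .
\]
Lemma \ref{le:id}(a) gives $\log\tilde q(\Pi_j\mid\bp_\cJ)\lesssim\log\Pr(\Pi_j\mid\bp_\cJ)$. With \eqref{eq:rho} and \eqref{eq:logv}, we conclude that $D_j(\cJ)\lesssim m^*$. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:key}}\label{ap:key}

Put $v_{i0}=0$. Apply Lemma \ref{le:res}(iii) with $\cJ=\{l\}$ and with $\cJ=\emptyset$, and combine it with (i), (ii) and $0\lesssim\kappa_l$. There are finitely many resulting inequalities, so we can sum their error terms. We obtain one random variable $\varepsilon\ge0$, with $\E\varepsilon\le C\Lambda$, such that $\tilde\kappa_l=\kappa_l+\varepsilon\ge0$ and
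\begin{align}
(n-1)v_{lj}&\le\tilde\kappa_l+\sum_{k\in\cB\setminus\{l\}}\ \max_{i\notin\cB\setminus\{k\}}v_{i,j-1},\label{eq:rec}\\
\imath(\bx;\Pi)&\le\varepsilon+\sum_{k\in\cB}\ \max_{i\notin\cB\setminus\{k\}}v_{ir}.\label{eq:fin}
\end{align}
These hold simultaneously for all $j\in[r]$, all sets $\cB$ of size $n$ and all $l\in\cB$.

Fix an outcome, and relabel the nodes so that $\tilde\kappa_1\ge\dots\ge\tilde\kappa_M$. For $l\in[n]$, define $V_0(l)=0$ and
\begin{equation}\label{eq:V}
(n-1)V_j(l)=\tilde\kappa_l+\sum_{k\in[n]\setminus\{l\}}V_{j-1}(k).
\end{equation}
Subtracting two of these equations shows that $V_j(l)-V_j(k)=\theta_j(\tilde\kappa_l-\tilde\kappa_k)$, where $\theta_0=0$ and $\theta_j=(1-\theta_{j-1})/(n-1)\in[0,1]$. Hence $V_j(1)\ge\dots\ge V_j(n)$.

We show by induction on $j$ that
\[
v_{lj}\le V_j(\min(l,n))\quad\text{for all }l\in[M].
\]
In \eqref{eq:rec}, take $\cB=[n]$ if $l\le n$, and $\cB=[n-1]\cup\{l\}$ if $l>n$. In both cases, an index $i\notin\cB\setminus\{k\}$ either equals $k$ or is at least $n$. The maximum belonging to $k$ is therefore at most $V_{j-1}(k)$. For $l\le n$, this gives $v_{lj}\le V_j(l)$. For $l>n$, we also use $\tilde\kappa_l\le\tilde\kappa_n$ and obtain $v_{lj}\le V_j(n)$.

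Summing \eqref{eq:V} over $l$ shows that $\sum_{l\le n}V_j(l)$ grows by exactly $\sum_{l\le n}\tilde\kappa_l/(n-1)$ in each round. Inequality \eqref{eq:fin} with $\cB=[n]$ now gives
\[
\imath(\bx;\Pi)\le\varepsilon+\sum_{k\le n}V_r(k)\le\varepsilon+\frac r{n-1}\sum_{l=1}^M(\kappa_l+\varepsilon).
\]
The right side does not depend on the labeling. Taking expectations and using \eqref{eq:kappa} proves \eqref{eq:key}. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:net}}\label{ap:net}

Fix $(c,t)$ with $n=n_{ct}\ge2$, and let $k_0=\min\cT_{ct}$. Define $\ba_i=(H_{ik}^{[c]}/H_{ik_0}^{[c]})_{k\in\cT_{ct}^\circ}$. Let $b_i$ be the noiseless sample of RRH $i$ at $(c,t)$, divided by $H_{ik_0}^{[c]}$. This is the system of Definition \ref{def:sys}, with user $k_0$ as the last coordinate.

Condition on $\bX^{-ct}$. From $(\ba_i,b_i)$, node $i$ can simulate everything that RRH $i$ knows. It privately draws its channels from their conditional law given $\ba_i$, draws its noise, and computes its samples. Theorem \ref{th:key} thus applies for each value of $\bX^{-ct}$. Averaging and using the concavity of the logarithm gives
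\begin{equation}\label{eq:slot}
(n-1)I(\bx_{ct};\Pi\mid\bX^{-ct})\le rI(\ba;\Pi\mid\bX)+C\log\big(2+I(\bX,\bH;\Pi)\big).
\end{equation}

Order the users $(c,k)$ lexicographically. Let $\bh_{ck}\in\CC^M$ be the channel vector of user $(c,k)$, and let $\bH_{<ck}$ collect those of the earlier users. Put $\beta_{ck}=I(\bh_{ck};\Pi\mid\bX,\bH_{<ck})$, so that $\sum_{c,k}\beta_{ck}=I(\bH;\Pi\mid\bX)$.

For $k\in\cT_{ct}^\circ$, let $\bal_k=(H_{ik}^{[c]}/H_{ik_0}^{[c]})_{i\in[M]}$. The earlier ratios $\bal_{<k}$ are functions of $\bH_{<ck}$. Given $\bH_{<ck}$, the vectors $\bal_k$ and $\bh_{ck}$ determine each other. Hence
\[
I(\bal_k;\Pi\mid\bX,\bal_{<k})\le I(\bal_k;\Pi,\bH_{<ck}\mid\bX,\bal_{<k})\le I(\bal_k;\bh_{ck_0})+\beta_{ck}.
\]
The first term on the right is a constant, being the difference of two finite differential entropies. By the chain rule,
\[
I(\ba;\Pi\mid\bX)\le\sum_{k\in\cT_{ct}^\circ}\beta_{ck}+C .
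\]
Insert this into \eqref{eq:slot}, multiply by $\lambda_{ct}/r\le1$, and sum over $(c,t)$. The packing condition gives the first claim.

Finally, $\Ent(\Pi)\ge I(\bX,\bH;\Pi)=I(\bX;\Pi)+I(\bH;\Pi\mid\bX)$. Under Definition \ref{def:load}, Lemma \ref{le:id}(d) gives $I(\bX;\Pi)\ge\sum_{c,t}n_{ct}L-o(L)$ and $I(\bx_{ct};\Pi\mid\bX^{-ct})\ge n_{ct}L-o(L)$. With \eqref{eq:entropy}, this proves \eqref{eq:pattern}. \hfill\IEEEQED

\section{Proofs of Theorem \ref{th:exact} and Corollary \ref{co:rate}}\label{ap:exact}

\emph{Theorem \ref{th:exact}.} Let $d=\gcd(K-1,\ell-1)$. Arrange users $2,\dots,K$ on a circle, and lay $(K-1)/d$ arcs of length $\ell-1$ end to end around it. Each of these users is covered exactly $(\ell-1)/d$ times.

Split the subcarriers into $\lceil N_c/\lfloor s/\ell\rfloor\rceil$ groups of size at most $\lfloor s/\ell\rfloor$. Reserve one slot for each pair of a group and an arc, which uses $T_0$ slots. In that slot, activate user $1$ and the arc on every subcarrier of the group, and give these pairs $(c,t)$ the weight $d/(\ell-1)$. Then fill all $T$ slots to exactly $s$ active users, using other subcarriers with weight zero. This is possible because $s\le\ell N_c$.

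The weights form a packing, and each subcarrier contributes
\[
\frac{K-1}d\cdot\frac d{\ell-1}\cdot\ell(\ell-1)=\ell(K-1)
\]
to the second sum in \eqref{eq:pattern}. The resulting lower bound holds even for a known pattern, and it matches Theorem \ref{th:ach}. \hfill\IEEEQED

\emph{Corollary \ref{co:rate}.} Under the divisibility conditions, the $T_0$ reserved slots need no filling. Repeat them $T/T_0$ times and divide the weights by $T/T_0$. Every nonempty $\cT_{ct}$ then has
\[
\frac{\lambda_{ct}(n_{ct}-1)}r=\frac{\ell(K-1)N_c}{rsT}=:\theta,\qquad 1+\theta=\frac{F_r^*}{sT}.
\]
The symbols are independent, so $\sum_{c,t}I(\bx_{ct};\Pi\mid\bX^{-ct})\ge I(\bX;\Pi)$ within a block.

Apply Theorem \ref{th:net} to block $g$, conditionally on the symbols $\bX^{-g}$ of the other blocks, whose channels and noise act as private randomness. Let $\bar I$ and $\bar\kappa$ be the averages over $g$ of $I(\bX_g;\Pi\mid\bX^{-g})$ and $I(\bH_g;\Pi\mid\bX)$. By concavity,
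\[
\theta\bar I\le\bar\kappa+C\log(2+\bar I+\bar\kappa).
\]
Put $J=I(\bX;\Pi)/G$. Independence across blocks gives $J\le\bar I$ and $\bar\kappa\le I(\bH;\Pi\mid\bX)/G\le B-J$. The display first implies $\bar I\le C(1+B)$, and then $(1+\theta)J\le B+C\log(2+B)$.

For attainability, run Algorithm 1 with the steps designed for SNR $P^{F/F_r^*}$. Appendix \ref{ap:ach} still applies, since the actual noise is no stronger. Lemma \ref{le:id}(d) gives $I(\bX;\Pi)\ge sT(F/F_r^*)L-o(L)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{th:oneway}}\label{ap:oneway}

\subsection{Achievability}

If $s\ge N_c+\ell-1$, then $\nu=\ell N_c$ and Theorem \ref{th:ach} applies. Now let $T=1$. Each RRH declares subcarrier $c$ occupied if $|y_i^{[c]}(1)|>P^{-1/4}$, and reports its decisions with $N_c$ bits. With probability tending to one, all RRHs find the true set of occupied subcarriers. Let $N$ be its size. If $N=0$, there is nothing to recover. Otherwise, no subcarrier has more than $\ell'=\min(\ell,s-N+1)$ active users. Run Algorithm 1 on these $N$ subcarriers, with parameters $\ell'$ and $\min(s,\ell'N)$. The load is at most $s+(K-1)N\ell'\le s+(K-1)\nu$.

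\subsection{Test Laws That Hide the Load}

For the converse, we change the input law so that the view of a single RRH does not depend on how many users occupy a subcarrier. Fix a number of active users $m\in[K]$, and define a pair $(\chi,\bp)$ as follows.

Draw $\bp=(\bh,y)\sim\mathcal{CN}(\mathbf 0,\mathbf I_{K+1})$ and, independently, a uniform index $j\in[K]$. Let $S_j=\{j,\dots,j+m-1\}$ modulo $K$. Draw $x_k\sim\mathcal{CN}(0,1)$ independently for $k\in S_j\setminus\{j\}$, and put
\begin{equation}\label{eq:test}
x_j=\frac1{h_j}\Big(y-\sum_{k\in S_j\setminus\{j\}}h_kx_k\Big),\qquad\chi=(j,\bx_{S_j}).
\end{equation}
Then $y=\sum_{k\in S_j}h_kx_k$. Given $j$, the pair $(\bx_{S_j},\bh)$ has a Lebesgue density. The law of $\bp$ does not depend on $m$.

\begin{lemma}[One Message Under Unknown Activity]\label{le:one}
Let $U$ be independent of $(\chi,\bp)$. For each $P$, let $W$ be a randomized function of $(\bp,U)$ with $2^{O(L)}$ values. Then, for every $m\in[K]$,
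\[
K\,I(\chi;W\mid U)\le I(\bp;W\mid U)+o(L).
\]
\end{lemma}
\begin{IEEEproof}
Given $\bp$, carry out \eqref{eq:test} independently for each $j\in[K]$, and call the results $\bx^{(j)}\in\CC^m$. The random index is independent of $(\bp,U,W)$, so
\[
K\,I(\chi;W\mid U)=\sum_jI(\bx^{(j)};W\mid U).
\]

The vectors $\bx^{(1)},\dots,\bx^{(K)}$ have a joint Lebesgue density. Indeed, consider the rational map that keeps $y$ and the freely drawn symbols, and replaces $\bh$ by $(x_j^{(j)})_{j\in[K]}$. When the freely drawn symbols vanish, its complex Jacobian is $\prod_j(-y/h_j^2)$. The Jacobian is therefore nonzero almost everywhere, and the map preserves absolute continuity.

It follows that $\Delta_j=\log(q(\bx^{(j)}\mid\bx^{(<j)})/q(\bx^{(j)}))$ is finite almost surely, and its law does not depend on $P$. Consider the difference
\[
\imath(\bx^{(j)};W\mid U)-\imath(\bx^{(j)};W\mid U,\bx^{(<j)}).
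\]
By Lemma \ref{le:id}(c), the event $\Delta_j\le\sqrt L$ contributes at most $\sqrt L+1$ to its mean. The complementary event has probability $o(1)$. Both information densities have second moment $O(L^2)$, since $W$ has $2^{O(L)}$ values. By the Cauchy--Schwarz inequality, the complementary event contributes $o(L)$. Thus
\[
I(\bx^{(j)};W\mid U)\le I(\bx^{(j)};W\mid U,\bx^{(<j)})+o(L).
\]
Summing over $j$ and applying the data processing inequality completes the proof.
\end{IEEEproof}

\subsection{Converse}

Let $N$ attain the maximum in \eqref{eq:nu}, and put $n=\min(\ell,s-N+1)$. We have $\ell N\ge s$. Otherwise $N<\min(s,N_c)$ and $s-N\ge\ell$, so $N+1$ would give a larger value. It follows that $N-1\le s-n\le\ell(N-1)$.

We can therefore choose $\bmm=(m_1,\dots,m_N)\in[\ell]^N$ with $m_1=1$ and $m_2+\dots+m_N=s-n$. Let $\bmm^{(c)}$ be $\bmm$ with its $c$-th entry replaced by $n$. All these vectors have sum at most $s$, and $\bmm^{(1)}$ has sum exactly $s$.

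Each of these vectors defines a law for the network. Independently for each $c\le N$, draw $\chi_c$ from the test law whose number of users is the $c$-th entry. It specifies the active users and their symbols on subcarrier $c$ in slot $1$. Given $\chi_c$, draw $\bp_{1c},\dots,\bp_{Mc}$ independently from the conditional law of $\bp$. These give the channels of the RRHs on subcarrier $c$ and their noiseless samples in slot $1$. The other subcarriers are empty in slot $1$. Each later slot has a fixed admissible support of size $s$. All remaining symbols, channels and noise terms are drawn independently from their original laws.

Given the indices, each such law is absolutely continuous with respect to the original law for an admissible pattern, and it does not depend on $P$. A family of one-round protocols that achieves $F$ therefore also succeeds with probability tending to one under each test law. In particular, \eqref{eq:entropy} and Lemma \ref{le:id}(d) remain available.

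Include the indices in $\bX$, let $\bX^{-c}$ be $\bX$ without $\chi_c$, and write $W_i=W_{i1}$. The construction has three properties:
\begin{itemize}
\item Given $\bX$, the messages $W_i$ are independent, and so are all the $\bp_{ic}$.
\item Given $\bp_{ic}$, the variable $\chi_c$ is independent of $(\bX^{-c},(\bp_{ic'})_{c'\ne c},W_i)$.
\item For each $i$, the law of $(\bX^{-c},\bp_{i1},\dots,\bp_{iN},W_i)$ is the same under $\bmm$ and $\bmm^{(c)}$.
\end{itemize}
Let $\alpha_{ic}$ be the common value of $I(\bp_{ic};W_i\mid\bX^{-c})$ under $\bmm$ and $\bmm^{(c)}$. Under $\bmm^{(c)}$, Lemma \ref{le:id}(d), the first property and Lemma \ref{le:one} give
\[
nL-o(L)\le I(\chi_c;\Pi\mid\bX^{-c})\le\sum_iI(\chi_c;W_i\mid\bX^{-c})\le\frac1K\sum_i\alpha_{ic}+o(L).
\]
Under either $\bmm$ or $\bmm^{(c)}$, the second property and Lemma \ref{le:one} give
\[
I(\bp_{ic};W_i\mid\bX)=\alpha_{ic}-I(\chi_c;W_i\mid\bX^{-c})\ge\frac{K-1}K\,\alpha_{ic}-o(L).
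\]
Hence, under both of these laws,
\begin{equation}\label{eq:persub}
\sum_iI(\bp_{ic};W_i\mid\bX)\ge(K-1)nL-o(L).
\end{equation}

Now work under $\bmm^{(1)}$. By the chain rule,
\[
\Ent(W_i)\ge I(\bX;W_i)+I(\bp_{i1};W_i\mid\bX)+I(\bp_{i2},\dots,\bp_{iN};W_i\mid\bX,\bp_{i1}).
\]
By the second property, $\bX$ may be replaced by $\bX^{-1}$ in the last term. By the third, that term has the same value under $\bmm$. Under $\bmm$, it is at least $\sum_{c\ge2}I(\bp_{ic};W_i\mid\bX)$, by the first property.

Sum over $i$. The first terms total at least $I(\bX;\Pi)\ge sTL-o(L)$. Applying \eqref{eq:persub} to each of the $N$ subcarriers, we obtain
\[
\sum_i\Ent(W_i)\ge\big(sT+(K-1)Nn\big)L-o(L).
\]
Since $Nn=\nu$, inequality \eqref{eq:entropy} gives $F\ge sT+(K-1)\nu$. \hfill\IEEEQED

\end{document}
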